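\documentclass{article}
\usepackage{amssymb, amsmath, latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1}\par\noindent}
\newcommand{\fin}{\hfill$\blacksquare$}
\begin{document}
\title{\bf Bifurcations of a Neuronal Recurrence Equation with Convex Inhibitory Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which shapes of inhibitory memory allow period-halving in the equation $x(n)={\bf 1}[\theta-\sum_j a_jx(n-j)]$. Suppose that the sequence $a_1,\dots,a_k,0,0,\dots$ is convex, with $a_k>0$. We prove that for every threshold there is exactly one cycle, that this cycle is balanced, and that every initial configuration reaches it in $O(k\log k)$ steps. This order is optimal. As $\theta$ increases, the rotation number runs through the Farey sequence of order $k+1$, at explicit thresholds, and for $k\geq 2$ no period is halved or doubled. For an unbounded, summable and strictly convex memory we obtain a complete devil's staircase, with a globally attracting cycle for almost every threshold. Memories that are only nonincreasing behave very differently: they admit period-halving cascades, and they simulate every equation of bounded memory with a linear increase of the memory length.
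\end{abstract}

\section{Introduction}

In the model of Caianiello and De Luca \cite{CL}, an isolated neuron fires or not according to a weighted sum of its own past states. When every past firing inhibits the neuron, the model takes the form
\begin{equation}\label{eq:main}
x(n)={\bf 1}\Bigl[\theta-\sum_{j\geq 1}a_jx(n-j)\Bigr],\qquad n\geq 0,
\end{equation}
where:
\begin{itemize}
\item $x(n)\in\{0,1\}$, and the states with $n<0$ form an arbitrary initial configuration;
\item the coefficients satisfy $a_j\geq 0$ and $0<A:=\sum_j a_j<\infty$;
\item the memory is {\it bounded, of length $k$}, if $a_k>0$ and $a_j=0$ for $j>k$;
\item $\theta\in\mathbb{R}$ is the threshold, and ${\bf 1}[\,\cdot\,]$ is the indicator function of $[0,\infty)$.
\end{itemize}
A solution of (\ref{eq:main}) is a {\it trajectory}. Its {\it transient length} is the least $T\geq0$ such that $(x(n))_{n\geq T}$ is periodic. This periodic sequence, up to a shift, is its {\it cycle}, and {\it the period} means the least one. The {\it rotation number} of a trajectory is its asymptotic frequency of ones.

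Two very different bifurcation pictures are known for neuronal recurrence equations. With geometric coefficients, Cosnard and Goles \cite{CG} found a rotation number that climbs a staircase as $\theta$ grows. With coefficients of both signs, placed at multiples of well chosen primes, Ndoundam \cite{Nd} obtained perturbations that repeatedly replace the period by one of its divisors, after transients of superpolynomial length. The inhibition left by a firing need not be exactly geometric, but one does expect it to fade with time. This suggests a question: {\it can a fading memory undergo period-halving, and which property of the geometric sequence prevents it?}

\begin{definition}
The memory is {\rm fading} if $a_{j-1}\geq a_j$ for all $j\geq2$. It is {\rm convex} if $a_{j-1}-2a_j+a_{j+1}\geq0$ for all $j\geq2$, and {\rm strictly convex} if all these inequalities are strict. For a bounded memory, the final zeros are part of the sequence.
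\end{definition}

Every convex memory is fading. We show that convexity is enough to force the picture of Cosnard and Goles, and that fading is not:
\begin{itemize}
\item A convex memory of length $k$ has one cycle for each threshold. Its bifurcations follow the Farey sequence of order $k+1$, so that successive periods are coprime. The longest transient in this class has order $k\log k$ (Theorem \ref{th:bounded}).
\item For a strictly convex, hence unbounded, memory the rotation number is a complete devil's staircase. For almost every threshold all trajectories enter the same cycle (Theorem \ref{th:unbounded}).
\item Fading memories admit period-halving cascades from a fixed initial configuration, and simulate all equations of bounded memory. If a single convexity inequality fails, by however little, there can be exponentially many cycles (Theorem \ref{th:fading}).
\end{itemize}

Our tool is a maximum principle for the twice summed difference of two trajectories. We apply it to compare an unknown trajectory with two different phases of the same cycle.

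Section 2 recalls earlier work and Section 3 gives the maximum principle. The cycles are constructed in Section 4. Section 5 treats convex memory, Section 6 treats fading memory, and Section 7 concludes. All proofs are in the Appendix.

\section{Previous Results}

{\bf Case 1:} geometric coefficients. \\
For an unbounded geometric memory, Equation (\ref{eq:main}) reduces to a piecewise affine contraction of an interval, studied by Nagumo and Sato \cite{NS} and by Hata \cite{Ha}. The bifurcations in $\theta$ for bounded and unbounded geometric memory are described in \cite{CG}; see also \cite{CGM}. For $a_j=b^j$, $1\leq j\leq k$, with $0<b\leq 1/2$, every period is at most $k+1$ \cite{CMGS}. These are the results closest to ours. For $k\geq2$ this truncated geometric memory is convex exactly when $b\leq1/2$. The reduction to an interval map is not available for linear or power-law coefficients, or for a sum of geometric sequences.

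\medskip\noindent
{\bf Case 2:} coefficients with no prescribed shape. \\
Superpolynomial transients are constructed in \cite{NT,Nd}, and the bifurcations of \cite{Nd} are studied from all initial configurations in \cite{EN}. Inhibition alone does not give a polynomial bound on the period \cite{NM}. A single equation with coefficients of both signs can simulate threshold circuits \cite{J,MJV}.

\medskip\noindent
{\bf Case 3:} convexity in related models. \\
A binary word or sequence is {\it balanced} if the numbers of ones in any two of its factors of equal length differ by at most one. Balanced configurations minimize the energy of a chain with convex repulsive interactions \cite{Hu}, and their density follows a complete devil's staircase \cite{BB}. Our staircase is analogous to that one, but those results concern minimizers and say nothing about trajectories of (\ref{eq:main}). Tong, Grussler and Chong \cite{TGC} consider discrete relay feedback with a delayed, decreasing or convex impulse response. They bound the periods of oscillations that have a single peak per period.

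\section{Preliminaries}

From now on the memory in (\ref{eq:main}) is fading. If it has length $k$, we put $N=k+1$. Intervals of time are intervals of integers.

\begin{notation}
For $j\geq2$ let
\[
d_j=a_{j-1}-a_j\geq0,\qquad e_j=d_j-d_{j+1}.
\]
For $x\in\{0,1\}^{\mathbb Z}$ let $S_x(n)=\sum_{j\geq1}a_jx(n-j)$. A {\rm counting function} of $x$ is a map $X:\mathbb Z\to\mathbb Z$ with $X(n)-X(n-1)=x(n)$.
\end{notation}

Thus $\sum_{j\geq2}(j-1)d_j=A$, and convexity means $e_j\geq0$ for all $j\geq2$.

\subsection{Results on the difference of two trajectories}

Let $x,y$ be binary sequences with counting functions $X,Y$. We define $G$, $M$ and, up to an additive integer, $K$ by
\begin{equation}\label{eq:GKM}
G=X-Y,\qquad K(n)-K(n-1)=G(n),\qquad M(n)=\sum_{j\geq2}d_jG(n-j).
\end{equation}
The function $G$ changes by at most $1$ at each step, so it can change sign only by passing through $0$.

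\begin{lemma}\label{le:id}
We have $S_x(n)=\sum_{j\geq2}d_j\bigl(X(n-1)-X(n-j)\bigr)$. If $G(n-1)=0$, then
\begin{equation}\label{eq:id}
S_y(n)-S_x(n)=M(n)=\sum_{j\geq2}e_j\bigl(K(n-1)-K(n-1-j)\bigr).
\end{equation}
\end{lemma}

Part (a) of the next lemma is a no-passing rule, of the kind known for driven elastic chains \cite{Mi}. Part (b) is the maximum principle. It orders two trajectories for ever without requiring them to be ordered on a whole window.

\begin{lemma}\label{le:max}
Let the memory have length $k$, let $x,y$ be trajectories for the same threshold, and let $t\geq0$.\\
(a) If $G\geq0$ on $[t,t+N-1]$, then $G\geq0$ on $[t,\infty)$.\\
(b) If the memory is convex and $K(t)\geq K(t-j)$ for $1\leq j\leq N$, then $G\geq0$ on $[t,\infty)$.\\
Both statements remain true when the inequalities on $G$ and $K$ are reversed.
\end{lemma}

\section{Construction of the cycles}

For $0<\omega<1$ we define
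\begin{equation}\label{eq:stairs}
\theta^-(\omega)=\sum_{j\geq2}d_j\bigl(\lceil j\omega\rceil-1\bigr),\qquad
\theta^+(\omega)=\sum_{j\geq2}d_j\lfloor j\omega\rfloor .
\end{equation}
Let $\mu$ be the measure on $(0,1)$ obtained by placing, for every $j\geq2$, a mass $d_j$ at each of $1/j,\dots,(j-1)/j$. Its total mass is $A$, and
\[
\theta^-(\omega)=\mu\bigl((0,\omega)\bigr),\qquad \theta^+(\omega)=\mu\bigl((0,\omega]\bigr).
\]
Fractions written $p/q$ are always in lowest terms. For $0<p/q<1$, the interval
\[
I(p/q)=\bigl[\theta^-(p/q),\,\theta^+(p/q)\bigr)\quad\text{has length}\quad \Delta_q=d_q+d_{2q}+d_{3q}+\cdots .
\]
We also set $I(0/1)=(-\infty,0)$ and $I(1/1)=[A,\infty)$.

\begin{notation}
For $0<p/q<1$ and $i\in\mathbb Z$ let
\[
Y_i(n)=\Bigl\lfloor\frac{pn+i}{q}\Bigr\rfloor,\qquad y_i(n)=Y_i(n)-Y_i(n-1),\qquad R_i=\{n: q\mid pn+i\}.
\]
\end{notation}

The sequences $y_i$ are the shifts of one balanced sequence of period $q$, with $p$ ones per period \cite{Lo}. We call it $C(p/q)$, and we write $C(0/1)$ and $C(1/1)$ for the constant sequences $0$ and $1$. The set $R_i$ is a residue class modulo $q$, and $Y_i-Y_{i-1}$ is its indicator function.

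\begin{lemma}\label{le:mech}
Let $0<\omega<1$ and $\phi\in\mathbb R$, and let $y$ have counting function $\lfloor n\omega+\phi\rfloor$. Then
\[
y(n)=1\ \Longrightarrow\ S_y(n)\leq\theta^-(\omega),\qquad y(n)=0\ \Longrightarrow\ S_y(n)\geq\theta^+(\omega).
\]
Moreover $S_{y_i}=\theta^-(p/q)$ on $R_i$, and $S_{y_i}=\theta^+(p/q)$ on $R_{i+1}$.
\end{lemma}

\begin{proposition}\label{pr:rate}
For a fading memory of length $k$, the intervals $I(p/q)$ with $0\leq p/q\leq1$ and $q\leq N$ partition $\mathbb R$, in the order of the fractions. If the memory is convex, none of them is empty.

If $0<p/q<1$ and $\theta\in I(p/q)$, then every $y_i$ is a trajectory, and every trajectory satisfies
\[
Y_\alpha\leq X\leq Y_\beta\ \text{ on }[0,\infty)
\]
for some integers $\alpha,\beta$ with $\beta-\alpha\leq N^2$. In particular its rotation number is $p/q$.
\end{proposition}

\section{Dynamical behavior of the equation with convex memory}

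In Sections 5.1 and 5.2 the memory is convex of length $k$. We fix $\theta\in I(p/q)$, where $0<p/q<1$ and $q\leq N$, and a trajectory $x$ with counting function $X$.

\begin{notation}
For $t\geq0$, let $\alpha(t)$ be the largest $i$ such that $X\geq Y_i$ on $[t,\infty)$, and let $\beta(t)$ be the smallest $i$ such that $X\leq Y_i$ on $[t,\infty)$. The {\rm width} at time $t$ is $\delta(t)=\beta(t)-\alpha(t)$.
\end{notation}

The width is a nonnegative integer, it does not increase with $t$, and $\delta(0)\leq N^2$. Once it vanishes, the trajectory is on the cycle $C(p/q)$. It decreases to $0$ in three phases.

\subsection{Transient Phase}

{\bf Phase 1.} The width shrinks geometrically until it is at most $2$. Indeed, as long as $X$ keeps crossing $Y_i$, the maximum principle bounds the partial sums of $X-Y_i$. These bounds cannot hold for long for two distant values of $i$.

\begin{lemma}\label{le:ph1}
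For every $t\geq0$ we have $\delta(t+10N)\leq 2+\delta(t)/4$.
\end{lemma}

\noindent
{\bf Phase 2.} Now $X$ can cross only one of the $Y_i$. To do so, the quantity $M$ would have to move by more than the length of $I(p/q)$, and convexity does not allow this.

\begin{lemma}\label{le:ph2}
If $\delta(t)\leq2$, then $\delta(t+N)\leq1$.
\end{lemma}

\subsection{Cyclic Phase}

{\bf Phase 3.} The trajectory settles on one of the two remaining phases of the cycle.

\begin{lemma}\label{le:ph3}
If $\delta(t)\leq1$, then $\delta(t+N)=0$.
\end{lemma}

A logarithmic number of windows can really be needed.

\begin{proposition}\label{pr:lower}
There is a constant $c>0$ such that, for all large $k$, the convex memory $a_j=k+1-j$ $(1\leq j\leq k)$ has a threshold and a trajectory with transient length at least $c\,k\log k$.
\end{proposition}

Together, these statements give our main theorem.

\begin{theorem}\label{th:bounded}
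Let the memory in (\ref{eq:main}) be convex of length $k$, and let $N=k+1$.
\begin{itemize}
\item[(a)] The nonempty intervals $I(p/q)$, with $p/q$ in the Farey sequence of order $N$, partition $\mathbb R$ in increasing order. For $\theta\in I(p/q)$, every trajectory enters the cycle $C(p/q)$.
\item[(b)] Every transient length is at most $10N\log_2N+23N$. The maximum over all convex memories of length $k$, all thresholds and all initial configurations is $\Theta(k\log k)$.
\item[(c)] A sufficiently small perturbation of the threshold and of the coefficients, within the convex memories of length $k$, either preserves the cycle or replaces its period by a coprime one. If $k\geq2$, it neither halves nor doubles the period.
\end{itemize}
\end{theorem}

\noindent
{\bf Example 1:} For $(a_1,a_2,a_3)=(3,2,1)$ the bifurcations occur at $\theta=0,1,2,4,5,6$. The successive cycles are the repetitions of $0$, $0001$, $001$, $01$, $011$, $0111$ and $1$. Every convex memory of length $3$ gives the same list of cycles.

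\subsection{Unbounded Memory}

Here the memory is strictly convex. Examples are $a_j=j^{-s}$ with $s>1$, and finite positive combinations of sequences $b^j$ with $0<b<1$. Every rational of $(0,1)$ now has positive $\mu$-mass. Hence each $\theta\in(0,A)$ determines a unique $\omega=\omega(\theta)\in(0,1)$ with
\[
\theta^-(\omega)\leq\theta\leq\theta^+(\omega).
\]
The function $\omega(\theta)$ is nondecreasing and onto $(0,1)$, so it is continuous.

The initial configuration never leaves the memory, so we work with limits of shifted trajectories. Such limits need only satisfy the closed form of (\ref{eq:main}):
\begin{equation}\label{eq:weak}
x(n)=1\ \Longrightarrow\ S_x(n)\leq\theta,\qquad x(n)=0\ \Longrightarrow\ S_x(n)\geq\theta .
\end{equation}

\begin{lemma}\label{le:drift}
Let $0<\rho<1$. There is a constant $B$, depending only on the memory, $\theta$ and $\rho$, with the following property. If $x$ satisfies (\ref{eq:weak}) at all times after $m$, then for every $n\geq m$
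\begin{align*}
X(n)-X(m)&\geq(n-m)\rho-B\qquad\text{if }\theta>\theta^-(\rho),\\
X(n)-X(m)&\leq(n-m)\rho+B\qquad\text{if }\theta<\theta^+(\rho).
\end{align*}
\end{lemma}

\begin{lemma}\label{le:bal}
A binary sequence that satisfies (\ref{eq:weak}) for all $n\in\mathbb Z$ is balanced.
\end{lemma}

\begin{theorem}\label{th:unbounded}
Let the memory in (\ref{eq:main}) be summable and strictly convex, and let $0<\theta<A$.
\begin{itemize}
\item[(a)] Every trajectory has rotation number $\omega(\theta)$. For each $r$ there is a time, independent of the initial configuration, after which all factors of length $r$ are balanced.
\item[(b)] If $\theta^-(p/q)<\theta<\theta^+(p/q)$, then every trajectory enters $C(p/q)$, within a time bounded independently of the initial configuration. These thresholds have full Lebesgue measure in $(0,A)$.
\item[(c)] If $\omega(\theta)$ is irrational, then the words that occur infinitely often in any given trajectory are exactly the factors of the Sturmian sequences of slope $\omega(\theta)$.
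\end{itemize}
\end{theorem}

\section{Dynamical behavior without convexity}

By Proposition \ref{pr:rate}, the rotation number of a bounded fading memory is still a nondecreasing function of $\theta$ alone. We now show that arbitrary dynamics can take place on the single step $1/2$ of this staircase.

\begin{lemma}\label{le:code}
Let $w_1,\dots,w_h\geq0$, $W=\sum_l w_l$ and $0<\tau\leq W$. Suppose that the binary sequence $u$ satisfies
\begin{equation}\label{eq:exc}
u(i)={\bf 1}\Bigl[\sum_{l=1}^hw_lu(i-l)-\tau\Bigr],\qquad i\geq0.
\end{equation}
Define a fading memory and a threshold by
\[
a_1=W,\qquad a_{2l}=a_{2l+1}=\sum_{l<r\leq h}w_r\quad(l\geq1),\qquad \theta=W-\tau+\sum_{l\geq1}a_{2l}.
\]
Then $x(2i)=u(i)$, $x(2i+1)=1-u(i)$ is a trajectory of (\ref{eq:main}), and its period is twice that of $u$.
\end{lemma}

Coefficients of both signs are reduced to the form (\ref{eq:exc}) by two known devices: each bit is stored together with its complement, and the tracks are placed on a Sidon set, as in \cite{MJV}.

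\begin{lemma}\label{le:rail}
Let $P=4^6$. Suppose that the binary sequence $v$ satisfies
\begin{equation}\label{eq:gen}
v(i)={\bf 1}\Bigl[\sum_{l=1}^hc_lv(i-l)-\tau_0\Bigr],\qquad i\geq0,
\end{equation}
with arbitrary real $c_l$ and $\tau_0$. Then there is a solution $u$ of an equation as in Lemma \ref{le:code}, of memory length at most $P(h+1)$, such that $u(Pi+1)=v(i)$. This equation depends only on the $c_l$ and $\tau_0$. The period of $u$ is $P$ times that of $v$.
\end{lemma}

\begin{theorem}\label{th:fading}
Equation (\ref{eq:main}) with bounded fading memory has the following properties.
\begin{itemize}
\item[(a)] For every $m\geq2$ there are a fading memory of length $2^m-1$ and an initial configuration whose trajectory has periods $2^m,2^{m-1},\dots,2$ on $m$ consecutive intervals of thresholds.
\item[(b)] Let $\kappa=2^{13}$. For every equation (\ref{eq:gen}) there are a fading memory of length at most $\kappa(h+1)$ and a threshold such that each solution $v$ has the form $v(i)=x(\kappa i+2)$ for a trajectory $x$. The period of $x$ is $\kappa$ times that of $v$, and its transient is at least as long.
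\item[(c)] Let $m\geq2$, $k=2m-1$ and $\varepsilon>0$. The memory $a_j=k+1-j+\varepsilon$ $(1\leq j\leq k)$ violates only one convexity inequality, with $e_k=-\varepsilon$. For some threshold it has at least $2^m/(2m(m+1))$ cycles.
\end{itemize}
\end{theorem}

\begin{remark}
These results compare with earlier work as follows.
\begin{itemize}
\item The staircases of \cite{NS,Ha,CG,CGM} concern geometric coefficients. Theorem \ref{th:bounded} covers a cone of full dimension $k$ and determines the order of its longest transient. Theorem \ref{th:unbounded} covers arbitrarily slow summable decay.
\item By Theorem \ref{th:fading}(b), the long transients and the chains of period divisions of \cite{NT,Nd} also occur with inhibitory, fading coefficients. The same statement extends the superpolynomial periods of \cite{NM} from inhibitory memory to fading inhibitory memory.
\end{itemize}
\end{remark}

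\section{Conclusion}

For a bounded inhibitory memory, fading fixes the rotation number but leaves room for every kind of dynamics. Convexity fixes the cycle itself, brings the transient down to $O(k\log k)$ and, for $k\geq2$, excludes period-halving. For unbounded memory we have assumed strict convexity, and at the endpoints of the steps we have proved only Theorem \ref{th:unbounded}(a). The best constant in the bound on the transient also remains to be found.

\appendix
\section*{Appendix}

\pf{Lemma \ref{le:id}}
Since $a_i=\sum_{j>i}d_j$, we have
\[
S_x(n)=\sum_{j\geq2}d_j\sum_{i=1}^{j-1}x(n-i)=\sum_{j\geq2}d_j\bigl(X(n-1)-X(n-j)\bigr).
\]
If $G(n-1)=0$, subtracting this from the same formula for $y$ gives the first equality of (\ref{eq:id}). In that case $|G(n-i)|\leq i-1$, so the series below converge absolutely. From $d_i=\sum_{j\geq i}e_j$ we get
\[
M(n)=\sum_{j\geq2}e_j\sum_{i=2}^{j}G(n-i)=\sum_{j\geq2}e_j\bigl(K(n-2)-K(n-1-j)\bigr),
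\]
and $K(n-2)=K(n-1)$. The interchange of sums requires the memory to be bounded or convex. The second equality of (\ref{eq:id}) is asserted, and used, only in these two cases. \fin

\pf{Lemma \ref{le:max}}
Suppose that $n\geq0$, $G(n-1)\geq0$ and $G(n)<0$. Then $G(n-1)=0$, $x(n)=0$ and $y(n)=1$. Hence $S_y(n)\leq\theta<S_x(n)$, and (\ref{eq:id}) gives
\begin{equation}\label{eq:down}
M(n)<0.
\end{equation}

(a) At the first $n\geq t+N$ with $G(n)<0$, we would have $M(n)=\sum_{j=2}^Nd_jG(n-j)\geq0$. This contradicts (\ref{eq:down}).

(b) We have $G(t)=K(t)-K(t-1)\geq0$. If $G(t+1)<0$, then $G(t)=0$, and (\ref{eq:id}) gives
\[
M(t+1)=\sum_{j=2}^Ne_j\bigl(K(t)-K(t-j)\bigr)\geq0,
\]
contrary to (\ref{eq:down}). So $K(t+1)\geq K(t)$, and the hypothesis holds again at $t+1$. We conclude by induction.

The reversed statements follow by exchanging $x$ and $y$. \fin

\pf{Lemma \ref{le:mech}}
Let $Y(n)=\lfloor n\omega+\phi\rfloor$, and let $f$ be the fractional part of $n\omega+\phi$. Then $y(n)=1$ if and only if $f<\omega$, and $Y(n)-Y(n-j)=\lceil j\omega-f\rceil$. By Lemma \ref{le:id},
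\[
S_y(n)=\sum_{j\geq2}d_j\bigl(\lceil j\omega-f\rceil-y(n)\bigr).
\]
The two implications follow from $\lfloor j\omega\rfloor\leq\lceil j\omega-f\rceil\leq\lceil j\omega\rceil$.

Now let $y=y_i$ and $\omega=p/q$. On $R_i$ we have $f=0$ and $y(n)=1$. On $R_{i+1}$ we have $f=1-1/q$, $y(n)=0$ and $\lceil j\omega-f\rceil=\lfloor j\omega\rfloor$. This gives the two equalities. \fin

\pf{Proposition \ref{pr:rate}}
The measure $\mu$ has mass $A$ and is carried by the fractions with denominator at most $N$. This gives the partition. If the memory is convex and $2\leq q\leq N$, then $\Delta_q\geq d_q\geq d_N=a_k>0$.

For $\theta\in I(p/q)$, the $y_i$ are trajectories by Lemma \ref{le:mech}. Put $V(n)=qX(n)-pn$. Then
\begin{equation}\label{eq:V}
X(n)\geq Y_i(n)\iff i\leq V(n)+q-1,\qquad X(n)\leq Y_i(n)\iff i\geq V(n).
\end{equation}
Let $\alpha$ and $\beta$ be the minimum and the maximum of $V$ on $[0,N-1]$. Since $V$ changes by at most $q\leq N$ at each step, $\beta-\alpha\leq N^2$. By (\ref{eq:V}) we have $Y_\alpha\leq X\leq Y_\beta$ on $[0,N-1]$, and Lemma \ref{le:max}(a) extends this to $[0,\infty)$. \fin

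\pf{Lemma \ref{le:ph1}}
Put $c=\lceil N/q\rceil$ and $t'=t+5cq$. Then $t+5N\leq t'\leq t+10N$, so it suffices to bound $\delta(t')$. We may assume that $\delta(t')\geq3$. Write $\alpha=\alpha(t)$, $\beta=\beta(t)$ and
\[
i=\alpha(t')+1,\qquad j=\beta(t')-1.
\]
Then $\alpha<i<j<\beta$ and $j-i=\delta(t')-2$. For $l\in\{i,j\}$, let $K_l$ be the function $K$ of (\ref{eq:GKM}) for $G=X-Y_l$, normalized by $K_l(t-1)=0$.

By the definition of $\alpha(t')$, the function $X-Y_i$ is negative at some time in $[t',\infty)$. So the hypothesis of Lemma \ref{le:max}(b) fails at every $n\in[t+N-1,t']$, that is,
\[
K_i(n)<\max_{1\leq r\leq N}K_i(n-r).
\]
By induction on $n$,
\[
K_i(t')\leq\max_{t-1\leq n\leq t+N-2}K_i(n)\leq\sum_{n=t}^{t+N-2}\bigl(Y_\beta(n)-Y_i(n)\bigr)\leq c(\beta-i).
\]
The last inequality holds because $Y_\beta-Y_i$ is a sum of $\beta-i$ indicator functions of residue classes modulo $q$.

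Likewise $X-Y_j$ is positive at some time in $[t',\infty)$, and the reversed form of Lemma \ref{le:max}(b) gives $K_j(t')\geq-c(j-\alpha)$. On the other hand,
\[
K_i(t')-K_j(t')=\sum_{n=t}^{t'}\bigl(Y_j(n)-Y_i(n)\bigr)\geq5c(j-i).
\]
Therefore $5(j-i)\leq(\beta-i)+(j-\alpha)=\delta(t)+(j-i)$, which says that $\delta(t')-2\leq\delta(t)/4$. \fin

\pf{Lemma \ref{le:ph2}}
Choose $i$ such that $Y_{i-1}\leq X\leq Y_{i+1}$ on $[t,\infty)$. Let $G=X-Y_i$ and $\theta^\pm=\theta^\pm(p/q)$. On $[t,\infty)$ we have $|G|\leq1$. The value $1$ occurs only on $R_{i+1}$, and the value $-1$ only on $R_i$.

Let $n\geq t+N$ and $G(n)\neq0$. Then $G(n-1)\neq G(n)$ because $q\geq2$, so $G(n-1)=0$. By (\ref{eq:id}), $S_x(n)=S_{y_i}(n)-M(n)$. If $G(n)=1$ then $x(n)=1$, and if $G(n)=-1$ then $x(n)=0$. The equalities of Lemma \ref{le:mech} therefore give
\begin{equation}\label{eq:gap}
G(n)=1\ \Longrightarrow\ M(n)\geq\theta^+-\theta,\qquad G(n)=-1\ \Longrightarrow\ M(n)<\theta^--\theta.
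\end{equation}

Suppose that $G$ takes both signs on $[t+N,\infty)$. Then there are $s\geq t+N$, $r\geq2$ and $\sigma\in\{1,-1\}$ such that $G(s)=\sigma$, $G(s+r)=-\sigma$, and $G$ vanishes in between. By (\ref{eq:gap}),
\[
\sigma\bigl(M(s)-M(s+r)\bigr)>\theta^+-\theta^-=\Delta_q.
\]
Since $G(s-1)=0$, the definition of $M$ also gives
\[
\sigma\bigl(M(s)-M(s+r)\bigr)=\sum_{j=2}^N(d_j-d_{j+r})\,\sigma G(s-j)-d_r.
\]
By convexity $0\leq d_j-d_{j+r}\leq d_j$. Moreover $\sigma G(s-j)\leq1$, and $\sigma G(s-j)\leq0$ unless $q$ divides $j$. So the right side is at most $\Delta_q$, a contradiction.

Hence $G$ has a constant weak sign on $[t+N,\infty)$, and $\delta(t+N)\leq1$. \fin

\pf{Lemma \ref{le:ph3}}
Choose $i$ such that $Y_i\leq X\leq Y_{i+1}$ on $[t,\infty)$, and let $G=X-Y_i$. On $[t,\infty)$ this function takes values in $\{0,1\}$ and vanishes outside $R_{i+1}$.

Let $n\geq t+N$ belong to $R_{i+1}$. Then $G(n-1)=0$ and $y_i(n)=0$. By (\ref{eq:id}) and Lemma \ref{le:mech},
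\[
G(n)=x(n)={\bf 1}\bigl[\theta-\theta^+(p/q)+M(n)\bigr],\qquad M(n)=\sum_{l\geq1}d_{lq}G(n-lq).
\]
The same formulas hold at $n+q$, so
\[
M(n+q)-M(n)=\sum_{1\leq l\leq N/q}\bigl(d_{lq}-d_{(l+1)q}\bigr)\bigl(G(n)-G(n-lq)\bigr).
\]
By convexity this is nonnegative if $G(n)=1$, and nonpositive if $G(n)=0$. In both cases $G(n+q)=G(n)$. Thus $X=Y_i$ or $X=Y_{i+1}$ on $[t+N,\infty)$. \fin

\pf{Proposition \ref{pr:lower}}
We exhibit a linear form in the last $k$ states which has size $k^3$ at time $0$, has size $O(k^2)$ on the cycle, and cannot decay quickly.

{\it First part: the linear form.} The entire function
\[
F(s)=\int_0^1(1-t)e^{st}\,dt=\frac{e^s-1-s}{s^2}
\]
has order $1$. It is not of the form $e^{b+b's}$, since $F(s)\sim-1/s$ as $s\to-\infty$. By Hadamard's factorization theorem it has a zero $s_0$. We have $s_0\neq0$ and $\int_0^1e^{s_0t}dt=1$, which forces ${\rm Re}\,s_0>0$.

The functions $k^{-2}\sum_{j=1}^ka_je^{s(j-1)/k}$ converge to $F$ locally uniformly. By Hurwitz's theorem they have zeros $s_k\to s_0$. Put
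\[
z=e^{s_k/k},\qquad c_i=\sum_{j=i}^ka_jz^{j-i}\quad(1\leq i\leq k+1).
\]
Then $c_1=c_{k+1}=0$ and $c_i=a_i+zc_{i+1}$. It follows that $c_i=O(k^2)$ and $c_i-c_{i+1}=O(k)$. Also $k^{-2}c_i-\gamma(i/k)\to0$ uniformly for $1\leq i\leq k$, where
\[
\gamma(t)=\int_t^1(1-t')e^{s_0(t'-t)}\,dt'.
\]

{\it Second part: the initial configuration.} Let $\Gamma=\int_0^1\gamma$. The function $\gamma$ vanishes at $0$ but not identically, so it differs from $2\Gamma(1-t)$. We can therefore fix $\lambda\in(0,1)$ with
\[
J=\int_0^\lambda\bigl(\gamma(t)-2\Gamma(1-t)\bigr)\,dt\neq0.
\]
Let $x(-i)=1$ for $1\leq i\leq\lambda k$, and $x(-i)=0$ for $i>\lambda k$. Take $\theta=S_x(0)$, and set
\[
\rho=\theta/A,\qquad \Lambda(n)=\sum_{i=1}^kc_i\bigl(x(n-i)-\rho\bigr).
\]
Since $A=k(k+1)/2$, we have $\rho\to2\int_0^\lambda(1-t)\,dt$. Hence $k^{-3}\Lambda(0)\to J$.

{\it Third part: the decay.} The increment $S_x(n+1)-S_x(n)=kx(n)-\sum_{j=1}^kx(n-j)$ lies in $[0,k]$ if $S_x(n)\leq\theta$, and in $[-k,0]$ otherwise. So
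\begin{equation}\label{eq:track}
|S_x(n)-\theta|\leq k\qquad(n\geq0).
\end{equation}
By Lemmas \ref{le:ph1}--\ref{le:ph3}, the trajectory enters a cycle $C(p/q)$. Let $T$ be its transient length, and let $T'=T+k$. Averaging (\ref{eq:track}) over a period gives $|p/q-\rho|\leq k/A<2/k$. Hence $|\sum_{i=1}^r(x(T'-i)-\rho)|\leq3$ for $r\leq k$, and summation by parts gives $\Lambda(T')=O(k^2)$.

The relations between the $c_i$ give $\Lambda(n)-z\Lambda(n+1)=S_x(n)-\theta$. Using (\ref{eq:track}) and $|z|-1\geq{\rm Re}\,s_k/k$, we obtain
\[
|\Lambda(0)|\leq|z|^{T'}|\Lambda(T')|+k\sum_{n=0}^{T'-1}|z|^n=O\bigl(k^2|z|^{T'}\bigr).
\]
Since $|\Lambda(0)|\sim|J|k^3$, it follows that $T'\,{\rm Re}\,s_k\geq k(\ln k-O(1))$. \fin

\pf{Theorem \ref{th:bounded}}
(a) and (b). The partition is given by Proposition \ref{pr:rate}. If $\theta<0$ or $\theta\geq A$, the trajectory is constant from time $0$. Otherwise Lemma \ref{le:ph1} gives, by induction on $r$,
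\[
\delta(10Nr)\leq\tfrac83+4^{-r}N^2.
\]
For $r=\lceil\log_2N\rceil+1$ the right side is less than $3$. Lemmas \ref{le:ph2} and \ref{le:ph3} then give $\delta(10Nr+2N)=0$. So $x$ coincides with some $y_i$ from time $10Nr+2N+1$ on, and this time is at most $10N\log_2N+23N$. The lower bound is Proposition \ref{pr:lower}.

(c) The finitely many intervals $I(p/q)$ have positive length, and their endpoints depend continuously on the coefficients. So a small perturbation either keeps $p/q$ or replaces it by a neighbor $p'/q'$ in the Farey sequence. Neighbors satisfy $|pq'-p'q|=1$, hence $q$ and $q'$ are coprime. A ratio of $2$ would force $\{q,q'\}=\{1,2\}$. But the neighbors of $0/1$ and $1/1$ have denominator $N$, and $N\geq3$ when $k\geq2$. \fin

\pf{Lemma \ref{le:drift}}
Suppose that $\theta>\theta^-(\rho)$. Choose an integer $L\geq2$ such that
\[
\eta=\sum_{j>L}(j-1)d_j<\theta-\theta^-(\rho).
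\]
Let $Y(n)=X(m)-L+\lfloor(n-m)\rho\rfloor$ and $G=X-Y$. Then $G\geq0$ on $[m-L,m]$.

Assume that there is a first $n>m$ with $G(n)<0$. Then $G(n-1)=0$, $x(n)=0$ and $y(n)=1$. We have $G(n-j)\geq0$ for $1\leq j\leq L$, and $G(n-j)\geq-(j-1)$ for all $j\geq1$. So $M(n)\geq-\eta$. By (\ref{eq:weak}), (\ref{eq:id}) and Lemma \ref{le:mech},
\[
\theta\leq S_x(n)=S_y(n)-M(n)\leq\theta^-(\rho)+\eta<\theta,
\]
which is absurd. This proves the first inequality, with $B=L+1$.

If $\theta<\theta^+(\rho)$, choose $L$ with $\eta<\theta^+(\rho)-\theta$, and take $Y(n)=X(m)+L+\lfloor(n-m)\rho\rfloor$. Now $G\leq0$ on $[m-L,m]$. A first $n>m$ with $G(n)>0$ would give $\theta\geq S_x(n)\geq\theta^+(\rho)-\eta>\theta$. \fin

\pf{Lemma \ref{le:bal}}
Suppose that $x$ is not balanced. Then there are integers $0<s<r$ such that
\[
G(n)=X(n)-X(n-r)-s
\]
takes both signs. This is the function $G$ of (\ref{eq:GKM}) for the sequence $y(n)=x(n-r)$, which also satisfies (\ref{eq:weak}). We can take $K(n)=\sum_{i=0}^{r-1}X(n-i)-sn$.

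{\it First part: on every half-line $(-\infty,n]$, the function $K$ is bounded on at least one side.} Let $\rho=s/r$. Since $\theta^-(\rho)<\theta^+(\rho)$, at least one case of Lemma \ref{le:drift} applies. So $X(m)-m\rho$ is bounded above or bounded below for $m\leq n$. The claim follows from $|K(m)-r(X(m)-m\rho)|\leq r^2$.

{\it Second part: peaks and valleys.} Call $n$ a {\it peak} if $G(n+1)<0$ and there is $m<n$ such that $G(m)>0$ and $G=0$ on $[m+1,n]$. A {\it valley} is defined with the opposite signs. Since $G$ takes both signs, a peak or a valley exists.

Let $n$ be a peak. Then $x(n+1)=0$ and $y(n+1)=1$, so (\ref{eq:weak}) and (\ref{eq:id}) give
\[
\sum_{j\geq2}e_j\bigl(K(n)-K(n-j)\bigr)=S_y(n+1)-S_x(n+1)\leq0.
\]
The term $j=n-m+1$ is positive, because $e_j>0$ and $K(m-1)<K(m)=K(n)$. So another term is negative: there is $n'<n$ with $K(n')>K(n)$. Necessarily $n'<m-1$, and $G$ is negative somewhere on $[n'+1,m-1]$. Thus every peak is preceded by a valley. By symmetry every valley is preceded by a peak, and both occur arbitrarily far in the past.

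{\it Third part: the contradiction.} Let $n$ be a peak, let $n'$ be as above, and choose a valley $v<n'$. Let $n''$ be the last point at which $K$ attains its maximum on $[v,n]$. Since $K(v+1)>K(v)$ and $K(n')>K(n)$, we have $v<n''<n$ and $G(n''+1)<0$. The function $G$ does not vanish identically on $[v+1,n'']$, and by maximality its last nonzero value there is positive. This value is not taken at $n''$, because $G$ changes by at most $1$ at each step. So $n''$ is a peak, and $K(n'')\geq K(n)+1$.

Repeating this shows that $K$ is unbounded above on $(-\infty,n]$. The same argument with valleys shows that it is unbounded below. This contradicts the first part. \fin

\pf{Theorem \ref{th:unbounded}}
Write $\omega=\omega(\theta)$, and let $\Omega$ be the set of binary sequences that satisfy (\ref{eq:weak}) on $\mathbb Z$.

(a) We have $\theta^-(\rho)<\theta$ for $0<\rho<\omega$, and $\theta^+(\rho)>\theta$ for $\omega<\rho<1$. By Lemma \ref{le:drift}, all trajectories and all elements of $\Omega$ have rotation number $\omega$.

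Let $x_l$ be trajectories and let $n_l\to\infty$. Since the coefficients are summable, every pointwise limit of a subsequence of $x_l(n_l+\cdot)$ belongs to $\Omega$. The compactness of $\{0,1\}^{\mathbb Z}$ therefore gives:
\begin{itemize}
\item[$(*)$] for each $r$ there is a time after which every factor of length $r$ of every trajectory is a factor of an element of $\Omega$.
\end{itemize}
With Lemma \ref{le:bal}, this proves (a).

For the other two parts, let $x\in\Omega$. For fixed $r$, the numbers $X(n)-X(n-r)$ take at most two consecutive values, and their mean along $n=r,2r,\dots$ is $r\omega$. Hence
\begin{equation}\label{eq:osc}
|X(n)-X(m)-(n-m)\omega|\leq1\qquad(m,n\in\mathbb Z).
\end{equation}

(b) Here $\omega=p/q$. By balance, $D(n)=X(n)-X(n-q)-p$ does not take both signs. By (\ref{eq:osc}), all the sums $D(n)+D(n-q)+\dots+D(n-lq)$ have modulus at most $1$. So $D$ has finite support, and $V(n)=qX(n)-pn$ is $q$-periodic on a left half-line.

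On this half-line $V$ takes $q$ values. They are pairwise incongruent modulo $q$, and they differ by at most $q$ by (\ref{eq:osc}). So they are $q$ consecutive integers $i-q+1,\dots,i$, and (\ref{eq:V}) gives $X=Y_i$ there.

By Lemma \ref{le:mech}, $S_{y_i}(n)<\theta$ when $y_i(n)=1$, and $S_{y_i}(n)>\theta$ when $y_i(n)=0$. So if $x$ and $y_i$ agree before time $n$, then (\ref{eq:weak}) forces $x(n)=y_i(n)$. Thus $x=y_i$, and $\Omega$ consists of the shifts of $C(p/q)$. The first assertion now follows from $(*)$ with $r=q+1$.

The intervals $(\theta^-(p/q),\theta^+(p/q))$ are disjoint subintervals of $(0,A)$. Their lengths add up to the total mass of $\mu$, which is $A$. This proves the second assertion.

(c) By (\ref{eq:osc}), the numbers $X(n)-n\omega$ lie in a closed interval of length $1$. They cannot include both of its endpoints, because $\omega$ is irrational. So for some $\phi$ we have $X(n)=\lfloor n\omega+\phi\rfloor$ for all $n$, or $X(n)=\lceil n\omega+\phi\rceil$ for all $n$. That is, every element of $\Omega$ is a Sturmian sequence of slope $\omega$. All such sequences have the same factors \cite[Chapter 2]{Lo}. Finally, the words that occur infinitely often in a trajectory are exactly the factors of the limits of its forward shifts, and these limits belong to $\Omega$. \fin

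\pf{Lemma \ref{le:code}}
Let $E=\sum_{l\geq1}a_{2l}$. We have $a_{2l-1}-a_{2l}=w_l$ for $l\leq h$, and $\sum_{l\geq1}a_{2l-1}=E+W$. Grouping the terms in pairs gives
\[
S_x(2i)=E+W-\sum_{l=1}^hw_lu(i-l),\qquad S_x(2i+1)=E+Wu(i).
\]
Let $i\geq0$. The first sum is at most $\theta=E+W-\tau$ exactly when $u(i)=1$. Since $0<\tau\leq W$, the second is at most $\theta$ exactly when $u(i)=0$. So $x$ is a trajectory.

Its rotation number is $1/2$, so its period is even. An even number $2r$ is an eventual period of $x$ if and only if $r$ is one of $u$. \fin

\pf{Lemma \ref{le:rail}}
Lower $\tau_0$ slightly, so that the rule is unchanged and no weighted sum equals $\tau_0$. Then rescale so that $|\tau_0|+\sum_l|c_l|\leq1$. Put $\bar v=1-v$ and $c_l^\pm=\max(\pm c_l,0)$. For $i\geq0$,
\begin{align*}
v(i)&={\bf 1}\Bigl[\sum_l\bigl(c_l^+v(i-l)+c_l^-\bar v(i-l)\bigr)-\tau_1\Bigr],&\tau_1&=\tau_0+\sum_lc_l^-,\\
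\bar v(i)&={\bf 1}\Bigl[\sum_l\bigl(c_l^+\bar v(i-l)+c_l^-v(i-l)\bigr)-\tau_2\Bigr],&\tau_2&=-\tau_0+\sum_lc_l^+.
\end{align*}
We have $|\tau_1|,|\tau_2|\leq1$, and we set $\tau_3=\dots=\tau_6=0$.

Let $g_s=4^{s-1}$ for $1\leq s\leq6$. A sum of three of these numbers, with repetitions allowed, is less than $P$ and determines its terms through its digits in base $4$. In particular the differences $g_s-g_t$ with $s\neq t$ are distinct and nonzero modulo $P$. Define
\[
u(Pi+g_1)=v(i),\qquad u(Pi+g_2)=\bar v(i),\qquad u(Pi+g_s)=1\quad(3\leq s\leq6),
\]
and $u=0$ elsewhere. We take $\tau=9$ and the following coefficients, all others being zero:
\begin{itemize}
\item the {\it data coefficients} $w_{Pl}=c_l^+$ and $w_{Pl\pm(g_2-g_1)}=c_l^-$ for $1\leq l\leq h$, whose total is at most $2$;
\item for each $s$, the three {\it clock coefficients} $w_{P+g_s-g_t}=3-\tau_s/3$, where $t$ runs over three chosen elements of $\{3,4,5,6\}\setminus\{s\}$.
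\end{itemize}
These lags are distinct and at most $P(h+1)$, and the sum of the coefficients exceeds $9$. We check (\ref{eq:exc}) at a time $n\geq0$.

{\it First case: $n=Pi+g_s$.} Only lags congruent to $0$ or to some $g_s-g_t$ can meet a one. The clock coefficients therefore contribute exactly $9-\tau_s$. If $s\geq3$, the threshold is reached. If $s=1$ or $s=2$, the data coefficients contribute the sum in the above formula for $v(i)$ or $\bar v(i)$, and the output is correct.

{\it Second case: $n$ is congruent to no $g_s$.} If the lag $P+g_s-g_t$ meets a one, then $n\equiv g_s+g_{s'}-g_t$ for some $s'$, and $t\notin\{s,s'\}$. By the property of sums of three terms, $n$ determines $t$ and the pair $\{s,s'\}$. So at most two clock coefficients contribute. The weighted sum is at most $2(3+\frac13)+2<9$, and the output is $0$.

Finally, an eventual period $r$ of $u$ must satisfy $r\equiv g_s-g_3\equiv g_{s'}-g_4\pmod P$ for some $s,s'$. This forces $P\mid r$. Hence the period of $u$ is $P$ times that of $v$. \fin

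\pf{Theorem \ref{th:fading}}
(a) Let $h=2^{m-1}$. For $l\leq h$, put $w_l=l$ if $l$ is a power of $2$ (including $l=1$), and $w_l=0$ otherwise. Take $u(-h)=1$ and all other initial states equal to $0$. Let $2^{s-1}<\tau\leq2^s$, where $0\leq s\leq m-1$. We claim that, for $i\geq0$, $u(i)=1$ if and only if $2^s\mid i$.

We argue by induction on $i$. If $2^s\nmid i$, a lag $l$ with $w_l>0$ meets a one only if $l\equiv i\pmod{2^s}$. At most one power of $2$ has this property, and it is at most $2^{s-1}<\tau$. So $u(i)=0$. If $i=0$, the lag $h$ gives $u(i)=1$. If $i$ is a positive multiple of $2^s$, the lag $2^s$ gives $u(i)=1$.

Now apply Lemma \ref{le:code}. The memory, of length $2h-1$, and the initial configuration do not depend on $\tau$, and $\theta+\tau$ is constant. On the interval of thresholds that corresponds to $s$, the period is $2^{s+1}$.

(b) Apply Lemma \ref{le:rail} and then Lemma \ref{le:code}, and note that $\kappa=2P$. If $x$ is periodic from time $T$ on, then so is $v(i)=x(\kappa i+2)$.

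(c) We have $d_2=\dots=d_k=1$ and $d_{k+1}=1+\varepsilon$, so $e_k=-\varepsilon$ is the only negative $e_j$. Let $s=\lfloor m/2\rfloor$ and $\theta=m^2-s+(m-1)\varepsilon$. Let $u$ be any binary sequence with $u(i+m)=u(i)$ and with $s$ ones among any $m$ consecutive terms. Put $x(2i)=u(i)$ and $x(2i+1)=1-u(i)$. Then
\begin{align*}
S_x(2i)&=\sum_{l=1}^ma_{2l-1}-\sum_{l=1}^md_{2l}\,u(i-l)=\theta+\varepsilon\bigl(1-u(i)\bigr),\\
S_x(2i+1)&=a_1u(i)+\sum_{l=1}^{m-1}a_{2l}-\sum_{l=1}^{m-1}d_{2l+1}\,u(i-l)=\theta-m+(2m+\varepsilon)u(i).
\end{align*}
So $x$ is a periodic trajectory. There are $\binom ms\geq2^m/(m+1)$ such sequences, and each cycle accounts for at most $2m$ of them. \fin

\end{document}
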